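\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xd}{\bm{x}_{\mathrm{d}}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\V}{\bm{V}}
\newcommand{\full}{\bm{\phi}^{(D)}}

\begin{document}
\title{Excitation with the Fewest Sinusoids for Polynomial Basis Functions in Adaptive Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Dynamic Programming requires the time derivative of a vector of polynomial basis functions to be persistently excited (PE). Karg, K\"opf, Braun and Hohmann gave sufficient conditions on the frequencies of a sinusoidal state trajectory, but these conditions may have no solution. We determine how many frequencies are needed. For $n$ states and all monomials of degrees $1$ to $D$, the minimum is exactly $\lceil (n+D-1)/2\rceil$ whenever $n\geq(D-1)^2$. This number suffices for all $n$ and $D$, with amplitudes in general position and nonresonant frequencies. In the stated range, no choice of amplitudes or frequencies does better, and for $D\geq3$ the range cannot be lowered. For arbitrary $D$, we bound the minimum from both sides. It falls short of $n$ by a term of order $n/\log(2+D/n)$, up to rounding, and it equals $n$ exactly when $D\geq2^{n-1}$. If the state consists of one scalar signal and its derivatives, the first formula is exact already for $n\geq3D-5$.
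\end{abstract}

\begin{IEEEkeywords}
Adaptive Dynamic Programming, Persistent Excitation, Polynomial Basis Functions, Spectral Lines.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Adaptive control and Adaptive Dynamic Programming (ADP) owe their exponential parameter convergence to the Persistent Excitation (PE) of a regressor \cite{Narendra,Vamvoudakis}. If the regressor is \emph{linear} in the state, PE is a matter of counting. The state of a stable, controllable single-input system of order $n$ is PE if and only if the input has at least $n$ spectral lines \cite{Boyd,Narendra}, so that $\lceil n/2\rceil$ sinusoids are needed (see \cite{Green,Borghesi} for several inputs). The regressors of ADP, however, are usually built from \emph{polynomials} in the state. Products create new frequencies, while identities such as $\sin^2+\cos^2=1$ remove others.

The work closest to ours is that of Karg, K\"opf, Braun and Hohmann \cite{Karg}. They take a desired state composed of $m$ sinusoids and construct a set $\Omega$ of frequency vectors for which the derivative of a given vector of monomials is PE \cite[Theorem~1]{Karg}. The set can be empty. For this case they suggest adding frequencies \cite[Remark~1]{Karg}, but no number is known to be enough. In fact, $\Omega$ is empty for every $m$ as soon as the basis contains $x_1^2$ and $x_1^4$ (Remark~\ref{rem:empty}).

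Other results on nonlinear regressors address different questions. A given reference for a strict-feedback system can be tested in advance \cite{Lin}, and PE of solutions of autonomous systems is characterized by a rank condition in \cite{Padoan}. Informative experiments for polynomial systems are studied in \cite{Gevers}. More recently, excitation has been established for analytic systems with random inputs \cite{Musavi} and, in an averaged sense, for almost all trajectories of a class of conservative polynomial systems \cite{Semenov}. Keeping the sum and difference frequencies of a multisine apart is a classical device for measuring Volterra kernels \cite{BoydTang}, and we use it as well.

To our knowledge, none of these works gives the least number $m^*(n,D)$ of sinusoids that excites all monomials of degrees $1$ to $D$ in $n$ states. Our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:formula}
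 m^*(n,D)=\left\lceil\frac{n+D-1}{2}\right\rceil\quad\text{if } n\geq(D-1)^2 .
\end{equation}
Thus each additional degree costs exactly one additional spectral line. The sufficient condition behind \eqref{eq:formula} holds for all $n$ and $D$, and its only dependence on the basis is through $D$. The matching lower bound is not a consequence of counting frequencies. It comes from a determinant that vanishes along every trajectory with too few sinusoids. For larger degrees, Theorem~\ref{thm:all} determines $n-m^*$ up to a constant factor and rounding, and it shows that $m^*=n$ if and only if $D\geq2^{n-1}$.

Section~\ref{sec:problem} states the problems and Section~\ref{sec:conditions} contains the main results. Section~\ref{sec:procedure} provides explicit frequencies and treats trajectories generated by a single flat output. Examples follow in Section~\ref{sec:example}.

\section{Problem Definition}\label{sec:problem}
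\begin{definition}[cf.\ \cite{Narendra}]
A bounded, piecewise continuously differentiable signal $\bm\sigma:\R_{\geq0}\to\R^h$ is PE if there are $\alpha,T>0$ with
\begin{equation}
 \int_t^{t+T}\bm\sigma\bm\sigma\tp\,\mathrm d\tau\succeq\alpha\bm I\quad\text{for all }t\geq0 .
\end{equation}
\end{definition}

In the differential games of \cite{Karg}, each player represents a value function as $\bm\theta\tp\bm\phi(\bm x)$, where $\bm x\in\R^n$ is the state. If the representation is exact, gradient-based policy evaluation leads to the error equation
\begin{equation}
 \dot{\tilde{\bm\theta}}=-\eta\,\bm\sigma\bm\sigma\tp\tilde{\bm\theta},\qquad
 \bm\sigma=\dot{\bm\phi}(\bm x(t)):=\frac{\mathrm d}{\mathrm dt}\bm\phi(\bm x(t)),
\end{equation}
with $\eta>0$. This equation is exponentially stable exactly when $\bm\sigma$ is PE \cite{Narendra}.

\begin{assumption}\label{asm:phi}
The entries of $\bm\phi:\R^n\to\R^h$ are polynomials of degree at most $D\geq1$, and no nontrivial linear combination of them is constant.
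\end{assumption}

The second requirement is necessary for PE. It holds for distinct nonconstant monomials, the case considered in \cite{Karg}. We write $\full$ for the vector of all monomials of degrees $1,\dots,D$.

\begin{assumption}\label{asm:x}
As in \cite{Karg}, the desired state is
\begin{equation}\label{eq:xd}
 \xd(t)=\sum_{j=1}^m\bigl(\bm g_j\sin(\omega_jt)+\bar{\bm g}_j\cos(\omega_jt)\bigr)
\end{equation}
with amplitudes $\bm g_j,\bar{\bm g}_j\in\R^n$ and frequencies $\bm\omega\in\R^m$.
\end{assumption}

\begin{problem}\label{prob:set}
Given $\bm\phi$ and the amplitudes, find the set $\Omega^*$ of all $\bm\omega$ for which $\dot{\bm\phi}(\xd)$ is PE.
\end{problem}

\begin{problem}\label{prob:min}
Find the least $m=m^*(n,D)$ for which some amplitudes and frequencies make $\dot{\bm\phi}^{(D)}(\xd)$ PE.
\end{problem}

A trajectory that excites $\full$ excites every basis satisfying Assumption~\ref{asm:phi}, and hence the bases of all players at once. Therefore $m^*$ is also the worst case over such bases.

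\section{Necessary and Sufficient Conditions for PE}\label{sec:conditions}
We first separate the role of the frequencies from that of the amplitudes. Let $S=\{\pm1,\dots,\pm m\}$, and let $\V\in\C^{n\times2m}$ have the columns $\bm v_{\pm j}=(\bar{\bm g}_j\mp\ii\bm g_j)/2$, indexed by $S$. Then $\xd(t)=\V\bm\xi(t)$ with $\xi_{\pm j}(t)=e^{\pm\ii\omega_jt}$, and $\bm\xi(t)$ lies in
\begin{equation}
 \mathcal T=\{\bm\xi\in\C^{2m}:\ \xi_j\xi_{-j}=1,\ j=1,\dots,m\}.
\end{equation}
The functions $\bm\xi^{\bm k}=\prod_{j=1}^m\xi_j^{k_j}$, $\bm k\in\mathbb Z^m$, are linearly independent on $\mathcal T$. There we have a unique expansion
\begin{equation}\label{eq:expansion}
 \bm\phi(\V\bm\xi)=\sum_{\|\bm k\|_1\leq D}\hat{\bm\phi}_{\bm k}\,\bm\xi^{\bm k}.
\end{equation}

\begin{definition}[Nonresonant Frequencies]
The set $\Omega_D$ consists of all $\bm\omega\in\R^m$ such that $\bm k\tp\bm\omega\neq0$ for all $\bm k\in\mathbb Z^m$ with $0<\|\bm k\|_1\leq2D$.
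\end{definition}

\begin{definition}[Relations]
Let $\V\in\C^{n\times 2m}$ be arbitrary. A \emph{relation} of $\V$ is a nonzero complex polynomial $F$ in $n$ variables with $F(\V\bm\xi)=0$ on $\mathcal T$. The least degree of a relation is $\delta(\V)$, with $\delta(\V)=\infty$ if there is none.
\end{definition}

The next lemma solves Problem~\ref{prob:set}. Its first part is the spectral line criterion of \cite{Boyd} applied to \eqref{eq:expansion}.

\begin{lemma}\label{lem:set}
Let Assumptions~\ref{asm:phi} and~\ref{asm:x} hold.
\begin{enumerate}
\item[(a)] $\bm\omega\in\Omega^*$ if and only if the vectors $\bm w_\nu=\sum_{\bm k\tp\bm\omega=\nu}\hat{\bm\phi}_{\bm k}$, $\nu\neq0$, span $\C^h$.
\item[(b)] The complement of $\Omega^*$ is a finite union of linear subspaces. Either $\Omega^*=\emptyset$ or $\Omega^*\supseteq\Omega_D$.
\item[(c)] If $\delta(\V)>D$, then $\Omega^*\supseteq\Omega_D$. If $\delta(\V)\leq D$ and $\bm\phi=\full$, then $\Omega^*=\emptyset$.
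\end{enumerate}
\end{lemma}
\begin{proof}
We have $\bm\sigma=\sum_{\nu\neq0}\ii\nu\bm w_\nu e^{\ii\nu t}$. As $T\to\infty$, the mean of $\bm\sigma\bm\sigma\tp$ over $[t,t+T]$ tends to $\sum_\nu\nu^2\bm w_\nu\bm w_\nu^{\mathsf H}$, uniformly in $t$. If the vectors span, this limit is positive definite and $\bm\sigma$ is PE. Otherwise $\bm\alpha\tp\bm\sigma\equiv0$ for some complex $\bm\alpha\neq\bm0$, and hence for some real one. This proves (a).

Let $\bm\omega\notin\Omega^*$. Consider the subspace of all $\bm\omega'$ that satisfy every equation $\bm k\tp\bm\omega'=0$ with $\|\bm k\|_1\leq2D$ that $\bm\omega$ satisfies. The vectors in (a) for $\bm\omega'$ are sums of those for $\bm\omega$, so $\bm\omega'\notin\Omega^*$. There are only finitely many such subspaces. For $\bm\omega\in\Omega_D$, the vectors in (a) are the $\hat{\bm\phi}_{\bm k}$, $\bm k\neq\bm0$, and for any other $\bm\omega$ they are sums of these. This proves (b).

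Finally, the $\hat{\bm\phi}_{\bm k}$, $\bm k\neq\bm0$, fail to span exactly when $\bm\alpha\tp\bm\phi(\V\bm\xi)$ is constant on $\mathcal T$ for some $\bm\alpha\neq\bm0$. Subtracting the constant gives a relation of degree at most $D$. For $\full$, every such relation arises in this way.
\end{proof}

Problem~\ref{prob:min} therefore asks for the least $m$ that allows $\delta(\V)>D$. If $2m<n$, then $\V$ is not surjective and $\delta(\V)=1$. For $2m\geq n$, we say that $\V$ is in \emph{general position} if any $n$ of its columns are linearly independent.

\begin{lemma}\label{lem:generic}
If $\delta(\V)>D$ for one complex $\V$, then $\delta(\V)>D$ for almost all real amplitudes, and also for some $\V$ in general position.
\end{lemma}
\begin{proof}
On polynomials of degree at most $D$, the linear map $F\mapsto F(\V\bm\xi)|_{\mathcal T}$ has a matrix whose entries are polynomials in $\V$. It is injective exactly when some maximal minor is nonzero. The entries of $\V$ and of $(\bm g_j,\bar{\bm g}_j)_j$ differ by an invertible complex linear change of variables. A nonzero polynomial in $\V$ is therefore nonzero for almost all real amplitudes. Apply this to the minor and to the $n\times n$ minors of $\V$.
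\end{proof}

To compute $\delta(\V)$, we pass to the kernel of $\V$. This is the Gale transform of its columns \cite{Gale}.

\begin{definition}[Kernel Forms]\label{def:kernel}
Let $\V$ be in general position, and put $c=2m-n$ and $K=\ker\V$, so that $\dim K=c$. For $s\in S$, let $\gamma_s$ be the linear form $\bm\tau\mapsto\tau_s$ on $K$. Define the quadratic forms $a_j=\gamma_j\gamma_{-j}$ and
\begin{equation}
 \ell(\V)=\dim\Bigl\{\bm\beta\in\C^m:\ \sum_{j=1}^m\beta_ja_j=0\Bigr\}.
\end{equation}
\end{definition}

General position says that no nonzero vector of $K$ has $c$ vanishing coordinates. Equivalently, \emph{any $c$ of the $\gamma_s$ are linearly independent}. It follows that \emph{any $c$ of the $a_j$ are linearly independent}: at a nonzero common zero of $\gamma_{j_1},\dots,\gamma_{j_{c-1}}$, the forms $a_{j_1},\dots,a_{j_{c-1}}$ vanish and no other $a_j$ does.

\begin{proposition}\label{prop:key}
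If $\V$ is in general position, then $\delta(\V)\geq c+2$. Equality holds if and only if $\ell(\V)\geq c+1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $n,D\geq1$ and let Assumption~\ref{asm:x} hold.
\begin{enumerate}
\item[(a)] Let $2m\geq n+D-1$, let $\V$ be in general position and let $\bm\omega\in\Omega_D$. Then $\dot{\bm\phi}(\xd)$ is PE for every $\bm\phi$ that satisfies Assumption~\ref{asm:phi}.
\item[(b)] Let $n\geq(D-1)^2$ and $2m<n+D-1$. Then $\dot{\bm\phi}^{(D)}(\xd)$ is not PE, whatever the amplitudes and frequencies. Hence \eqref{eq:formula} holds.
\item[(c)] If $n<(D-1)^2$ and $n+D$ is even, then $m^*(n,D)\leq(n+D-2)/2$. In particular, the formula in \eqref{eq:formula} fails at $n=(D-1)^2-1$ for every $D\geq3$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $c\geq D-1$, so $\delta(\V)\geq D+1$ by Proposition~\ref{prop:key}. Lemma~\ref{lem:set}(c) gives the claim.

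(b) By Lemma~\ref{lem:set}(c), we have to show $\delta(\V)\leq D$. This is clear if $2m<n$. Otherwise $0\leq c\leq D-2$, and by Lemma~\ref{lem:generic} we may assume general position. We have $n\geq(c+1)^2$. Equality is impossible, because $n=2m-c$ has the parity of $c$. Therefore
\[
 m=\frac{n+c}{2}\geq\frac{(c+1)^2+1+c}{2}=\binom{c+1}{2}+c+1 .
\]
The quadratic forms on $K$ make up a space of dimension $\binom{c+1}{2}$. Thus $\ell(\V)\geq c+1$, and Proposition~\ref{prop:key} yields $\delta(\V)=c+2\leq D$. Almost all real amplitudes are in general position, so (a) completes the proof of \eqref{eq:formula}.

(c) Put $m=(n+D-2)/2$, so that $c=D-2$. From $n<(c+1)^2$ we get $m\leq\binom{c+1}{2}+c$. Choose $2m$ generic linear forms $\gamma_s$ on $\C^c$. Any $c$ of them are independent. Since products of two linear forms span all quadratic forms, the $a_j$ span a space of dimension $\min\{m,\binom{c+1}{2}\}$. Let $\V$ be a complex $n\times2m$ matrix whose kernel is the image of $(\gamma_s)_{s\in S}:\C^c\to\C^{2m}$. It is in general position and $\ell(\V)\leq c$. Proposition~\ref{prop:key} gives $\delta(\V)\geq c+3>D$, and Lemmas~\ref{lem:generic} and~\ref{lem:set} give real amplitudes and frequencies that achieve PE. Finally, $n=(D-1)^2-1$ makes $n+D=D(D-1)$ even.
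\end{proof}

\begin{remark}\label{rem:empty}
By \cite[Theorem~1]{Karg}, the set $\Omega$ constructed there is contained in $\Omega^*$. It requires each basis function to contain a sine or cosine term that occurs in no other basis function. Suppose that the basis contains $x_1^2$ and $x_1^4$. Since $\Omega$ is open, it is either empty or contains a rationally independent $\bm\omega$. For such $\bm\omega$, write $x_{\mathrm d,1}=\sum_j\rho_j\cos(\omega_jt+\vartheta_j)$ with $\rho_j\geq0$. The coefficient of $e^{\ii\bm k\tp\bm\omega t}$ in $x_{\mathrm d,1}^p$ is $N_p(\bm k)e^{\ii\bm k\tp\bm\vartheta}$, where $N_p(\bm k)\geq0$ and $N_4(\bm k)\geq N_2(\bm k)N_2(\bm0)$. Every term of $x_{\mathrm d,1}^2$ thus reappears in $x_{\mathrm d,1}^4$. Hence $\Omega=\emptyset$ for all $m$ and all amplitudes, whereas Theorem~\ref{thm:main}(a) applies.
\end{remark}

\begin{remark}
The relation constructed in Appendix~\ref{app:key} has terms of degrees $c+2$ and $c$ only. Multiplied by $x_1^{D-c-2}$, it has terms of degrees $D$ and $D-2$ only, and the proof of Lemma~\ref{lem:generic} applies equally to this smaller space of polynomials. So Theorem~\ref{thm:main}(b) holds for every basis that contains the nonconstant monomials of these two degrees. This includes the quadratic and the even polynomial bases common in ADP.
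\end{remark}

When $D$ is large compared with $n$, far fewer than $(n+D-1)/2$ sinusoids are enough. The reason is that additional frequencies can double the degree of the first relation. The following lemma provides the amplitudes.

\begin{lemma}\label{lem:sums}
Let $q,r\geq1$ and $b\geq0$ be integers, and let $m\geq(b+1)q+r-2$. There are $\bm u_1,\dots,\bm u_m\in\R^q$ such that no nonzero polynomial of degree less than $2^br$ vanishes at all the points $\pm\bm u_1\pm\dots\pm\bm u_m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sums}.
\end{proof}

\begin{theorem}\label{thm:all}
Let $n,D\geq1$ and $L=\log_2(1+D/n)$. Then $n/2\leq m^*(n,D)\leq n$ and
\begin{equation}\label{eq:bounds}
 \max_{b\in\mathbb N_0}\left\lfloor\frac{n+1-\lfloor D/2^b\rfloor}{b+2}\right\rfloor
 \leq n-m^*\leq\frac{n}{1+L}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $m^*=n$ if and only if $D\geq2^{n-1}$.
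\item[(b)] $n-m^*\geq n/(8+8L)-1$.
\item[(c)] Let $n\to\infty$. If $D=o(n)$, then $m^*\sim n/2$. If $D/n\to\infty$ and $\log D=o(n)$, then $n-m^*\sim n/\log_2(D/n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have already seen that $2m^*\geq n$. For $m=n$ and $x_{\mathrm d,j}=\cos(\omega_jt)$, the set $\V\mathcal T$ contains $[-1,1]^n$, so there is no relation and $m^*\leq n$.

Fix $b$, and suppose that the corresponding integer $q$ on the left of \eqref{eq:bounds} is positive. Put $m=n-q$ and $r=\lfloor D/2^b\rfloor+1$. Then $m\geq(b+1)q+r-2$ and $2^br>D$. With the vectors of Lemma~\ref{lem:sums}, choose
\begin{equation}
 \xd=\Bigl[\cos(\omega_1t)\ \cdots\ \cos(\omega_mt)\quad\sum_{j=1}^m\bm u_j\tp\sin(\omega_jt)\Bigr]\tp .
\end{equation}
Suppose that $F(\bm p,\bm y)$, with $\bm p\in\R^m$ and $\bm y\in\R^q$, is a relation of degree at most $D$. Taking its real or imaginary part, we may assume that it is real. For $\bm p\in(-1,1)^m$, the polynomial $F(\bm p,\cdot)$ vanishes at all points $\sum_j\pm(1-p_j^2)^{1/2}\bm u_j$. For $\bm p=\bm0$, evaluation at these points is injective on polynomials of degree at most $D$. By continuity it stays injective for $\bm p$ near $\bm0$. Hence $F$ vanishes on an open set, a contradiction. So $\delta(\V)>D$ and $m^*\leq n-q$.

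For the right side of \eqref{eq:bounds}, let $m=m^*$. At most $2^m\binom{m+D}{m}$ vectors $\bm k$ satisfy $\|\bm k\|_1\leq D$. Thus $\delta(\V)>D$ forces $\binom{n+D}{n}\leq2^m\binom{m+D}{m}$, and
\[
 (1+D/n)^{n-m}\leq\prod_{i=m+1}^n(1+D/i)\leq2^m .
\]
This gives $(n-m)L\leq m$, which is the claim.

(a) If $D<2^{n-1}$, take $b=n-1$ in \eqref{eq:bounds}. Conversely, let $m<n$. By B\'ezout's inequality, the $m$-dimensional variety $\mathcal T$ has degree at most $2^m$. The Zariski closure of a linear image of an affine variety has no larger degree, and a variety of degree $e$ is the common zero set of polynomials of degree at most $e$ \cite{Heintz}. Since the closure of $\V\mathcal T$ is not all of $\C^n$, we get $\delta(\V)\leq2^m\leq2^{n-1}$.

(b) Take $b=\lceil L\rceil+1$. Then $D/2^b\leq n/2$ and $b+2\leq4(1+L)$.

(c) The first statement follows from $2m^*\geq n$ and Theorem~\ref{thm:main}(a). For the second, take $b=\lceil L+\log_2(1+L)\rceil$. Then $D/2^b\leq n/(1+L)$, and \eqref{eq:bounds} gives
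\[
 \frac{L}{1+L}\cdot\frac{n}{L+\log_2(1+L)+3}-1\leq n-m^*\leq\frac{n}{1+L}.
\]
Both sides are asymptotic to $n/L$, because $L\to\infty$ and $n/L\to\infty$.
\end{proof}

\section{Excitation Procedures for ADP}\label{sec:procedure}
To apply Theorem~\ref{thm:main}(a), one needs a point of $\Omega_D$ and amplitudes in general position. Frequencies can be chosen in a narrow band and so that $\xd$ is periodic. We use the theorem of Bose and Chowla \cite{Bose}: for a prime $p$ and $D\geq2$, there are $p$ integers in $[1,p^D-1]$ whose sums of $D$ terms, with repetition allowed, are distinct up to the order of the terms. For $D=1$ the same holds trivially in $[0,p-1]$.

\begin{lemma}\label{lem:freq}
Let $p$ be a prime with $m\leq p\leq2m$, let $\kappa_1,\dots,\kappa_m$ be distinct such integers, and let $\omega_0>0$. Then $\omega_j=(Dp^D+\kappa_j)\,\omega_0$ defines a point of $\Omega_D$.
\end{lemma}
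\begin{proof}
Let $\bm k\tp\bm\omega=0$ and $\|\bm k\|_1\leq2D$. We may assume $\sum_jk_j\geq0$. If this sum is positive, the absolute values of the negative entries of $\bm k$ add up to less than $D$, which gives $\bm k\tp\bm\omega>0$. So the sum is zero, and $\bm k\tp\bm\kappa=0$ equates two sums of the same number, at most $D$, of the $\kappa_j$. Padding both with $\kappa_1$ shows $\bm k=\bm0$.
\end{proof}

Any two of these frequencies have a ratio below $1+1/D$. For fixed $D$ and $m\leq n+D$, the highest harmonic is $O(n^D)$. This order is optimal. Indeed, if $\xd$ has harmonics up to $H$, then $\dot{\bm\phi}^{(D)}(\xd)$ has at most $2DH$ spectral lines, and Lemma~\ref{lem:set}(a) requires $2DH\geq\binom{n+D}{D}-1$.

The amplitudes are often not free. In the flatness-based procedure of \cite{Karg} with a single effective input, only a scalar output $y$ can be prescribed, and the state is a function of its derivatives. Let
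\begin{equation}\label{eq:chain}
 y=\sum_{j=1}^m\rho_j\cos(\omega_jt+\vartheta_j),\quad
 \bm z=\bigl[y\ \ \dot y\ \cdots\ y^{(n-1)}\bigr]\tp,
\end{equation}
with $\rho_j\neq0$ and distinct $\omega_j>0$. In this case general position is automatic, and the count is exact in a much larger range.

\begin{theorem}\label{thm:chain}
Let $\bm z$ be given by \eqref{eq:chain}.
\begin{enumerate}
\item[(a)] If $2m\geq n+D-1$ and $\bm\omega\in\Omega_D$, then $\dot{\bm\phi}(\bm z)$ is PE for every $\bm\phi$ that satisfies Assumption~\ref{asm:phi}.
\item[(b)] If $n\geq3D-5$ and $2m<n+D-1$, then $\dot{\bm\phi}^{(D)}(\bm z)$ is not PE.
\item[(c)] If $D\geq3$, $n=3D-6$, $2m=n+D-2$ and $\bm\omega\in\Omega_D$, then $\dot{\bm\phi}^{(D)}(\bm z)$ is PE.
\end{enumerate}
\end{theorem}
\begin{proof}
The case $2m<n$ occurs only in (b) and is clear, so let $c\geq0$. Put $\mu_{\pm j}=\pm\ii\omega_j$. The columns of $\V$ are $\bm v_s=\eta_s[1\ \mu_s\ \cdots\ \mu_s^{n-1}]\tp$ with $\eta_s\neq0$. By Vandermonde's determinant they are in general position, which proves (a).

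Let $P(\mu)=\prod_{s\in S}(\mu-\mu_s)$. Lagrange interpolation gives $\sum_sR(\mu_s)/P'(\mu_s)=0$ for every polynomial $R$ of degree at most $2m-2$. Comparing dimensions, we find that $K$ consists of the vectors with entries $R(\mu_s)/(\eta_sP'(\mu_s))$, where $\deg R<c$. Thus $a_j$ is a nonzero multiple of the quadratic form $R\mapsto R(\mu_j)R(-\mu_j)$. The polynomial $R(\mu)R(-\mu)$ is even and has degree at most $2c-2$. Its $c$ coefficients are quadratic forms in $R$, and their span contains every $a_j$. Since any $c$ of the $a_j$ are independent, $\ell(\V)=m-c$ whenever $m\geq c$.

In (b) we have $c\leq D-2$, hence $n\geq3c+1$. As $n$ has the parity of $c$, in fact $n\geq3c+2$, that is, $m\geq2c+1$. So $\ell(\V)\geq c+1$ and $\delta(\V)=c+2\leq D$. In (c) we have $c=D-2$ and $m=2c$, so $\ell(\V)=c$ and $\delta(\V)>D$. Lemma~\ref{lem:set}(c) concludes both parts.
\end{proof}

For $D=1$, the next statement is the spectral line condition of \cite{Boyd} for sums of sinusoids.

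\begin{corollary}\label{cor:linear}
Let $\dot{\bm x}=\bm A\bm x+\bm bu$ be controllable with $\bm A$ Hurwitz and $n\geq3D-5$. Let $u$ be a sum of $m$ sinusoids with nonzero amplitudes and positive frequencies $\bm\omega\in\Omega_D$. For any initial state, $\dot{\bm\phi}^{(D)}(\bm x)$ is PE if and only if $2m\geq n+D-1$.
\end{corollary}
\begin{proof}
In controllable canonical form, the steady state is of the form \eqref{eq:chain}. An invertible linear change of coordinates preserves the polynomials of degree at most $D$. The actual regressor differs from the steady-state regressor by a signal that tends to zero. Such a difference does not affect PE, since it is uniformly small on all late windows and $T$ can be enlarged to cover the initial interval.
\end{proof}

\begin{remark}
Consider a nonlinear flat system with $\bm x=\bm\Psi(\bm z)$, where $\bm\Psi$ is a diffeomorphism of $\R^n$ onto an open set. If the entries of $\bm\phi\circ\bm\Psi$ are polynomials of degree at most $D$, then they inherit the independence required in Assumption~\ref{asm:phi}. Theorem~\ref{thm:chain}(a) then guarantees PE along the reference, without the separate rank test of \cite[Section~IV]{Karg}. As in that paper, the actual regressor has to converge to the one along the reference, and this must be ensured by the controller.
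\end{remark}

\section{Numerical Example}\label{sec:example}
The values in this section follow from the results above and involve no simulation.

The two-player game in \cite[Section~V]{Karg} uses $\bm\phi=[x_1^2\ \ x_1x_2\ \ x_2^2]\tp$ and
\[
 \xd=[\sin(\omega_1t)+\sin(\omega_2t)\ \ \sin(\omega_3t)]\tp .
\]
The sufficient set $\Omega$ is described there by $49$ conditions. PE fails exactly when a nonzero quadratic form is constant along $\xd$. The constant must be zero because $\xd(0)=\bm0$. Factoring the form and using analyticity, we see that this happens exactly when the two entries of $\xd$ are linearly dependent. Hence $\Omega^*$ is the complement of the two planes $\omega_3=0$ and $\omega_1+\omega_2=0$ and of the six lines spanned by $(0,1,\pm1)$, $(1,0,\pm1)$ and $(1,1,\pm1)$.

In that game, $y=x_1$ is a flat output and $x_2=\dot y+2y$. By Theorem~\ref{thm:chain}(a), two sinusoids in $y$ are enough for all nonzero amplitudes, provided that $\omega_2/\omega_1\notin\{1/3,1/2,1,2,3\}$. One sinusoid is not enough, since $\omega_1^2y^2+\dot y^2$ is then constant.

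\begin{table}[t]
\centering
\caption{The least number $m^*(n,D)$ of sinusoids}\label{tab:values}
\begin{tabular}{c|cccccccccc}
\toprule
$n$ &1&2&3&4&5&6&7&8&9&10\\
\midrule
$D=2$&1&2&2&3&3&4&4&5&5&6\\
$D=3$&1&2&2&3&4&4&5&5&6&6\\
$D=4$&1&2&3&3&4&4&5&5&6&7\\
\bottomrule
\end{tabular}
\end{table}

For $D\leq4$, our results determine $m^*$ for every $n$; see Table~\ref{tab:values}. The entries with $n\geq(D-1)^2$ come from \eqref{eq:formula}, and the remaining ones with $n\leq3$ from Theorem~\ref{thm:all}. For $D=4$ and $4\leq n\leq8$, parts (a) and (c) of Theorem~\ref{thm:main} give upper bounds that agree with the lower bound $m^*(n,3)$.

Two entries deserve comment. For $n=5$ and $D=3$, three sinusoids generate up to $62$ nonzero spectral lines for only $55$ monomials. Nevertheless, no choice of three sinusoids achieves PE. For $n=8$ and $D=4$, five sinusoids suffice with free amplitudes, whereas Theorem~\ref{thm:chain} shows that a single flat output needs six.

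\section{Conclusion}
For $n$ states and polynomial bases of degree at most $D$, a total of $n+D-1$ spectral lines guarantees PE if the amplitudes are in general position and the frequencies are nonresonant. For the full monomial basis, this count is optimal when $n\geq(D-1)^2$, and for a single flat output when $n\geq3D-5$. Neither bound on $n$ can be lowered for $D\geq3$. At the other extreme, one frequency per state is necessary exactly when $D\geq2^{n-1}$. In between, we have obtained the bounds \eqref{eq:bounds}, but the exact value of $m^*$ remains open in general. So does the choice of amplitudes that maximizes the degree of PE.

\appendices
\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
\emph{Step 1: Leading coefficients.}
Let $F$ be a relation of degree $e$; clearly $e\geq1$. Let $F_e$ be its homogeneous part of degree $e$, and put $G(\bm\xi)=F_e(\V\bm\xi)$. Since $\V$ is surjective, $G\neq0$. For a multiset $A=(s_1,\dots,s_e)$ of elements of $S$, define the number
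\[
 \Phi(A)=\partial_{s_1}\cdots\partial_{s_e}G,\qquad\partial_s=\partial/\partial\xi_s .
\]
For any multiset $A$, let $A(s)$ be the multiplicity of $s$, and let $\pi(A)=\sum_{j=1}^m\min\{A(j),A(-j)\}$ be its number of opposite pairs.

On $\mathcal T$, the monomial $\prod_s\xi_s^{A(s)}$ equals $\bm\xi^{\bm k}$, where $k_j=A(j)-A(-j)$ and $\|\bm k\|_1=|A|-2\pi(A)$. Hence a function $\bm\xi^{\bm k}$ with $\|\bm k\|_1=e$ arises from exactly one monomial of degree at most $e$, and this monomial has degree $e$ and no pair. As $F$ is a relation,
\begin{equation}\label{eq:pairfree}
 \Phi(A)=0\quad\text{if }\pi(A)=0 .
\end{equation}
Moreover, the derivative of $G$ along any vector of $K$ is zero. Writing $(B,s)$ for the multiset $B$ with $s$ added, we obtain
\begin{equation}\label{eq:invariance}
 \sum_{s\in S}\Phi(B,s)\,\gamma_s=0\quad\text{for all $B$ with }|B|=e-1 .
\end{equation}

\emph{Step 2: The bound $e\geq c+2$.}
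Let $r$ be the least value of $\pi(A)$ among all $A$ with $\Phi(A)\neq0$. By \eqref{eq:pairfree}, $r\geq1$. Write such an $A$ as $(B,s_0)$ with $\pi(B)=r-1$. In \eqref{eq:invariance}, only those $s$ with $\pi(B,s)=r$ can contribute, that is, those with $B(-s)>B(s)$. Their number is at most
\[
 \sum_{j=1}^m|B(j)-B(-j)|=|B|-2\pi(B)=e+1-2r .
\]
The coefficient of $\gamma_{s_0}$ is nonzero, and any $c$ of the $\gamma_s$ are independent. Therefore $e+1-2r\geq c+1$, or $e\geq c+2r$. This proves $\delta(\V)\geq c+2$. It also shows that $r=1$ if $e=c+2$.

\emph{Step 3: If $e=c+2$, then $\ell(\V)\geq c+1$.}
For $c=0$ we have $\ell(\V)=m\geq1$, so let $c\geq1$. Fix a determinant on the dual space of $K$, and abbreviate $[s_1,\dots,s_c]=\det(\gamma_{-s_1},\dots,\gamma_{-s_c})$. This number is nonzero for distinct $s_i$.

Let $B=(s_0,\dots,s_c)$ have no pair. By \eqref{eq:pairfree}, equation \eqref{eq:invariance} involves only the forms $\gamma_{-s_i}$. If $B$ has a repeated element, there are at most $c$ such forms, so
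\begin{equation}\label{eq:repeated}
 \Phi(B,-s_i)=0\quad\text{for all }i .
\end{equation}
Otherwise, Cramer's rule gives a unique scalar $\lambda(s_0,\dots,s_c)$ such that, for all $i$,
\begin{equation}\label{eq:cramer}
 \Phi(B,-s_i)=(-1)^i\lambda(s_0,\dots,s_c)\,[s_0,\dots,\widehat{s_i},\dots,s_c],
\end{equation}
where the hat marks an omitted entry. The function $\lambda$ is alternating. Replacing $s_i$ by $-s_i$ changes neither the multiset $(B,-s_i)$ nor the bracket in \eqref{eq:cramer}. So $\lambda$ depends only on $|s_0|,\dots,|s_c|$. We regard it as an alternating function of $c+1$ indices in $\{1,\dots,m\}$, equal to zero when two indices agree. Every multiset of size $c+2$ with exactly one pair has the form $(B,-s_i)$. Since $r=1$, it follows that $\lambda\neq0$.

For a tuple $J=(j,j_1,\dots,j_{c-1})$ of distinct indices, let
\[
 Q_J=\sum_{l=1}^m\lambda(J,l)\,a_l .
\]
We claim that $Q_J=0$. Choose signs $s_i=\pm j_i$, and define $\bm\tau\in K\setminus\{\bm0\}$ by
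\[
 \gamma(\bm\tau)=\det(\gamma_{-s_1},\dots,\gamma_{-s_{c-1}},\gamma)
\]
for all linear forms $\gamma$. Apply \eqref{eq:invariance} to $B=(j,-j,s_1,\dots,s_{c-1})$ and evaluate at $\bm\tau$. The terms with $s\in B$ vanish by \eqref{eq:repeated}. The terms with $s=-s_i$ vanish because $\gamma_{-s_i}(\bm\tau)=0$. For $s=\pm l$ with $l\notin J$, formula \eqref{eq:cramer} gives $\Phi(B,s)=\lambda(J,l)\gamma_{-s}(\bm\tau)$. Altogether, $2Q_J(\bm\tau)=0$.

If $c=1$, this is the claim. Let $c\geq2$. The $2^{c-1}$ choices of signs give all common zeros of $a_{j_1},\dots,a_{j_{c-1}}$ in the projective space of $K$. These points are distinct, since no $c$ of the $\gamma_s$ have a common zero there. By B\'ezout's theorem they form a reduced complete intersection. By the unmixedness theorem \cite[Ch.~18]{Eisenbud}, its homogeneous ideal is generated by these $c-1$ quadrics. Hence $Q_J$ is a linear combination of $a_{j_1},\dots,a_{j_{c-1}}$. Permuting $J$ changes at most the sign of $Q_J$, so any entry of $J$ can take the role of the omitted index $j$. The $c$ forms $a_l$, $l\in J$, are independent, and therefore $Q_J=0$.

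Now choose $(j_0,\dots,j_c)$ with $\lambda(j_0,\dots,j_c)\neq0$, and let $J_i$ be this tuple without $j_i$. By the claim, the $c+1$ vectors $(\lambda(J_i,l))_{l=1}^m$ are linear dependencies among the $a_l$. Their entries at $l=j_0,\dots,j_c$ form an invertible diagonal matrix. Thus $\ell(\V)\geq c+1$.

\emph{Step 4: If $\ell(\V)\geq c+1$, a relation of degree $c+2$ exists.}
We eliminate the kernel directions with a determinant, as in classical elimination theory. Choose a matrix $(\beta_{ij})\in\C^{(c+1)\times m}$ of rank $c+1$ with $\sum_j\beta_{ij}a_j=0$ for every $i$. Let $\bm E(\bm\xi)\in\C^{c+1}$ have the entries
\[
 E_i(\bm\xi)=\sum_{j=1}^m\beta_{ij}(\xi_j\xi_{-j}-1).
\]
The quadratic part of $E_i$ vanishes on $K$. Hence the directional derivatives satisfy $\partial_{\bm\tau}\partial_{\bm\tau'}\bm E=\bm0$ for all $\bm\tau,\bm\tau'\in K$. With a basis $\bm\tau_1,\dots,\bm\tau_c$ of $K$, define
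\begin{equation}\label{eq:det}
 \Delta=\det\bigl[\bm E\ \ \partial_{\bm\tau_1}\bm E\ \cdots\ \partial_{\bm\tau_c}\bm E\bigr].
\end{equation}
This polynomial has terms of degrees $c+2$ and $c$ only, and it vanishes on $\mathcal T$. Differentiating it along $\bm\tau_i$ produces a repeated column or a zero column in each summand. So $\Delta$ is constant along $K$, and $\Delta(\bm\xi)=F(\V\bm\xi)$ for a polynomial $F$ of the same degree.

It remains to check that the part of degree $c+2$ is nonzero. Choose indices $j_0,\dots,j_c$ for which the corresponding minor $\beta$ of $(\beta_{ij})$ is nonzero. Set $\xi_{j_0}=\dots=\xi_{j_c}=\xi_{-j_0}=1$ and all other coordinates to zero. At this point, $\xi_j\xi_{-j}$ equals $1$ for $j=j_0$ and $0$ otherwise. Its derivative along $K$ is $\gamma_{-j}$ for $j\in\{j_1,\dots,j_c\}$ and zero for $j\notin\{j_0,\dots,j_c\}$. The part of $\Delta$ of degree $c+2$ therefore takes the value
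\[
 \pm\beta\,\det\bigl(\gamma_{-j_i}(\bm\tau_l)\bigr)_{i,l=1}^c\neq0 .
\]
Thus $F$ is a relation of degree $c+2$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:sums}}\label{app:sums}
We use induction on $b$. Let $Z$ denote the set of signed sums.

Let $b=0$, and choose the $\bm u_j$ so that any $q$ of them are independent. The argument in this case is the usual one for products of vectors in general position (cf.\ \cite{Holtz}). No nonzero constant vanishes on $Z$. Suppose that $F$ vanishes on $Z$ and has degree $e$ with $1\leq e<r$. Let $\Phi$ be the symmetric $e$-linear form of its leading part. Taking finite differences of $F$ in $e$ of the signs gives $\Phi(\bm u_{j_1},\dots,\bm u_{j_e})=0$ for distinct $j_1,\dots,j_e$. With the last $e-1$ indices fixed, the first argument ranges over $m-e+1\geq q$ vectors, which span $\R^q$. It can therefore be replaced by an arbitrary vector. Treating the other arguments in turn gives $\Phi=0$, a contradiction.

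For the induction step, assume that no nonzero polynomial of degree less than $R$ vanishes on $Z$. Multiply all vectors by $\varepsilon>0$ and append the $q$ unit vectors. The new set of signed sums is $\varepsilon Z+\{\pm1\}^q$. We show that for small $\varepsilon$, no nonzero polynomial of degree less than $2R$ vanishes on it.

Otherwise, there are such polynomials $F_\varepsilon$ of unit norm that converge to some $F\neq0$ along a sequence $\varepsilon\to0$. Fix $\bm y_0\in\{\pm1\}^q$ and expand
\[
 F_\varepsilon(\bm y_0+\varepsilon\bm y)=\sum_{e<2R}\varepsilon^eF_{\varepsilon,e}(\bm y),
\]
where $F_{\varepsilon,e}$ is homogeneous of degree $e$ and has bounded coefficients. The left side vanishes for $\bm y\in Z$, so the sum over $e<R$ is $O(\varepsilon^R)$ on $Z$. Evaluation on $Z$ is injective on polynomials of degree less than $R$. Hence $F_{\varepsilon,e}=O(\varepsilon^{R-e})$ for $e<R$, and $F$ vanishes to order at least $R$ at $\bm y_0$.

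The Schwartz--Zippel lemma with multiplicities \cite{DKSS} states that, for a finite set $Y$, the orders of vanishing of a nonzero polynomial $F$ at the points of $Y^q$ add up to at most $|Y|^{q-1}\deg F$. With $Y=\{\pm1\}$ we get $2^qR\leq2^{q-1}\deg F$, contrary to $\deg F<2R$. Starting from $m-bq\geq q+r-2$ vectors and applying this step $b$ times proves the lemma.\hfill$\square$

\end{document}
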